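# Minimax estimation of pseudo-spectra of inhomogeneous spatial point processes without an intensity model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine how accurately the pseudo-spectrum of a multivariate inhomogeneous spatial point process can be estimated when the first-order intensity is unknown. The kernel estimator of Ding, Yang and Shin needs a correct parametric intensity model to be consistent at all frequencies. We show that, after a small band around the origin is removed, consistency holds uniformly in the frequency without a correct model and without smoothness of the intensity. We then obtain the minimax rate at each frequency, in every dimension and for all degrees of smoothness of the pseudo-spectrum and the intensity. A single estimator attains this rate, with no logarithmic loss, without knowing the smoothness of the intensity. If no bound on either smoothness is known, no estimator is always consistent.

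## 1 Introduction

Frequency domain analysis of spatial point patterns began with Bartlett (1964), but most of its theory is recent. For stationary processes, periodograms and multitaper estimators were studied by Rajala et al. (2023), Yang and Guan (2024) and Grainger et al. (2026). For an $s$-smooth spectrum and a window of volume $N$ in $\mathbb R^d$, Mastrilli (2025) proved the minimax lower bound $N^{-2s/(2s+d)}$ for the mean squared error (MSE), and attained it for $s\le2$.

Ding, Yang and Shin (2025; hereafter DYS25) introduced the pseudo-spectrum for second-order intensity reweighted stationary processes (SOIRS; Baddeley et al., 2000). They center the discrete Fourier transform (DFT) with a fitted parametric intensity and smooth the periodogram. Their main result, Theorem 4.1, gives consistency at each frequency when the model is correct. For $s=2$ and $d\le4$, their Theorem 5.1 bounds the MSE by $O(N^{-4/(d+4)})$. When the model is wrong, the estimator diverges at the origin. Their Corollary 4.1 then gives consistency at frequencies with more than $d/4$ nonzero coordinates, provided the taper and the intensities have two derivatives in each coordinate.

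Our aim is to remove the dependence on the model and to find what this costs. The starting point is an exact formula for the mean of the uncentered periodogram (Section 2). It leads to an estimator that is consistent uniformly in the frequency, for measurable intensities and misspecified or absent models (Section 3). Our main result (Section 4.1) is that, if the tapered intensity has smoothness $\alpha$, the minimax MSE at a frequency $\omega$ in a bounded set is of order

$$
N^{-\frac{2s}{2s+d}}+\min\Big\{N^{-\frac{4\alpha s}{d(s+d+2\alpha)}},\ \big(N^{1/d}\|\omega\|\big)^{-\frac{4\alpha s}{s+d}}\Big\} \tag{1.1}
$$

for all $d\geq1$ and $s,\alpha>0$. For example, in the plane a Lipschitz tapered intensity suffices to obtain, with no model, the rate that DYS25 obtain from a correct one. In Section 4.2, we attain (1.1) without knowing $\alpha$ and show that some prior bound is indispensable.

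Several ingredients have precedents. Trimming low frequencies is a known protection against trends in time series (McCloskey and Perron, 2013; McCloskey and Hill, 2017). Local polynomial smoothing of periodograms appears in Fan and Kreutzberger (1998) and McElroy and Politis (2022). Our leakage correction is a frequency domain relative of the global reweighting of Shaw et al. (2021), and our second bandwidth method is a variant of the comparison principle of Lepski (1991). The ambiguity between clustering and inhomogeneity goes back to Bartlett (1964), and Wang et al. (2008) randomized a rough mean to obtain lower bounds for variance estimation. For the first term of (1.1), we follow Mastrilli (2025) in comparing a Cox process with a Poisson process, although our driving field is different. To our knowledge, the rate (1.1) and the adaptation results are new.

All proofs are collected in the Appendix.

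## 2 Pseudo-spectrum and the uncentered periodogram

### 2.1 Preliminaries

We write $\|\cdot\|$ for the maximum norm on $\mathbb R^d$ and $\|\cdot\|_q$ for the $L_q$ norm of a function. For a matrix or multi-index, $|\cdot|$ is the sum of the moduli of the entries. For a random quantity, $\|Y\|_{\mathbb E}=(\mathbb E|Y|^2)^{1/2}$. Entrywise multiplication and division are denoted by $\odot$ and $\oslash$. Our Fourier convention is $\mathcal Fg(\xi)=\int g(x)e^{-ix^\top\xi}dx$. For $z\in\mathbb C$, $[z]_c$ is the point of the disc $\{|z'|\le c\}$ nearest to $z$.

Let $U=[-1/2,1/2]^d$. The window is $D_n=A\odot U$, where every side length $A_l=A_l(n)\ge1$ tends to infinity, and $N=A_1\cdots A_d$ is its volume. The taper $h$ is bounded, non-negative, supported in $U$, and normalized by $\int h^2=1$.

**Definition 2.1** (DYS25). For each $n$, let $(X_1,\dots,X_m)$ be a simple $m$-variate point process on $D_n$. The sequence is a *locally stationary SOIRS process* if its first-order intensities and covariance intensities are

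$$
\lambda_j(x\oslash A)\qquad\text{and}\qquad\lambda_i(x\oslash A)\,\lambda_j(y\oslash A)\,\ell_{ij}(x-y),
$$

where $\lambda=(\lambda_j)$ and $\ell_{ij}\in L_1(\mathbb R^d)$ do not depend on $n$. With $H_{ij}=\int h^2\lambda_i\lambda_j$, its *pseudo-spectrum* is the matrix $F_h$ with entries

$$
F_h^{(i,j)}(\omega)=(2\pi)^{-d}\Big\{\delta_{ij}\int h^2\lambda_i+H_{ij}\,\mathcal F\ell_{ij}(\omega)\Big\}. \tag{2.1}
$$

### 2.2 The two effects of inhomogeneity

Let $c_n=(2\pi)^{-d/2}N^{-1/2}$. The DFT and its mean are

$$
\mathcal J_j(\xi)=c_n\sum_{x\in X_j}h(x\oslash A)e^{-ix^\top\xi},\qquad
\mu_j(\xi)=c_n\int (h\lambda_j)(x\oslash A)e^{-ix^\top\xi}dx .
$$

Let $J_j=\mathcal J_j-\mu_j$ be the centered DFT and $\mathcal I_{ij}=\mathcal J_i\overline{\mathcal J_j}$ the uncentered periodogram. Put $\Phi_{ij}=\mu_i\overline{\mu_j}$ and $S_{ij}=\mathbb E[J_i\overline{J_j}]$.

**Proposition 2.1.** *Suppose that each $\lambda_j$ is bounded and bounded away from zero on $U$. Then*

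$$
\mathbb E\,\mathcal I_{ij}=\Phi_{ij}+S_{ij},\qquad S_{ij}=H_{ij}^{-1}\,F_h^{(i,j)}*\Phi_{ij},\qquad \int\Phi_{ij}=H_{ij}.
$$

*Proof.* See Appendix A. ∎

Thus the intensity adds a peak $\Phi_{ij}$ near the origin, and it blurs $F_h$ by convolution with the same peak. The low frequencies that must be left out of the smoothing can therefore be used to estimate the blur.

We measure the tail of the peak by

$$
\tau(R;g)=(2\pi)^{-d}\int_{\|\eta\|\ge R}|\mathcal Fg(\eta)|^2d\eta,\qquad \tau_n(t)=\tau\big(t\min_lA_l;\,h\lambda\big),
$$

taking the maximum over components when $g$ is vector-valued. For every $g\in L_2$, $\tau(R;g)\to0$ as $R\to\infty$. A change of variables and the Cauchy–Schwarz inequality give

$$
\int_{\|\xi\|\ge t}|\Phi_{ij}(\xi)|\,d\xi\le\tau_n(t). \tag{2.2}
$$

## 3 Nonparametric estimates without a correct intensity model

### 3.1 The notched estimators

Let $K$ be a bounded symmetric probability density on $[-1,1]^d$, positive in the interior. For a bandwidth $\mathbf b\in(0,1]^d$, define the notched kernel

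$$
K_\omega(x)=K(x)\,\mathbf 1\{\|\omega\oslash\mathbf b+x\|\ge1/2\}.
$$

Let $\widehat\lambda$ be any working estimate of $\lambda$; the choice $\widehat\lambda=0$ is allowed. Let $\widehat J$ be the DFT centered with $\widehat\lambda$ in place of $\lambda$, and let $\widehat I=\widehat J\widehat J^*$. Our first estimator is

$$
\widetilde F_{n,\mathbf b}(\omega)=\frac{\int K_\omega(x)\,\widehat I(\omega+\mathbf b\odot x)\,dx}{\int K_\omega(x)\,dx}. \tag{3.1}
$$

It equals the estimator of DYS25 whenever $\|\omega\oslash\mathbf b\|\ge3/2$.

The second estimator uses no working intensity and also undoes the blur. Fix $s>0$, put $p=\lceil s\rceil-1$, and use a common bandwidth $b\in(0,1]$ in all coordinates. Let $\Psi$ be a bounded real function such that

$$
\Psi=1\text{ on }[-1,1]^d,\qquad\Psi=0\text{ outside }[-2,2]^d,\qquad\int\Psi(x)x^kdx=0\quad(|k|\le2p). \tag{3.2}
$$

One may take $\Psi$ to be a polynomial of degree at most $2p$ between the two cubes, because the Gram matrix of the monomials on that set is invertible.

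For the entry $(i,j)$, let $\widehat P$ be the polynomial of degree at most $p$ minimizing $\int K_\omega(x)|\mathcal I_{ij}(\omega+bx)-P(x)|^2dx$. We estimate the moments of the peak by

$$
\widehat\nu_k=\int W_k(\xi)\,\mathcal I_{ij}(\xi)\,d\xi,\qquad W_k(\xi)=\frac{(-\xi/b)^k}{k!}\Psi(\xi/b),\qquad |k|\le p,
$$

and put $\widehat t_k=[\widehat\nu_k/\widehat\nu_0]_1$, with $\widehat t_k=0$ if $\widehat\nu_0=0$. On polynomials of degree at most $p$, the operator $\widehat T=\mathrm{Id}+\sum_{1\le|k|\le p}\widehat t_k\partial^k$ has inverse $\sum_{l=0}^p(\mathrm{Id}-\widehat T)^l$. We define

$$
\widehat F^{(i,j)}_{n,b}(\omega)=(\widehat T^{-1}\widehat P)(0). \tag{3.3}
$$

### 3.2 The large sample properties

We begin with a moment condition, which asks for no continuity of $h$ or $\lambda$.

**Assumption 3.1.** For a constant $M\ge2$, we have $h\le M$, $M^{-1}\le\lambda_j\le M$ on $U$, and $\|\ell_{ij}\|_1\le M$. For $k=3,4$, every joint (factorial) cumulant intensity $\gamma$ of order $k$ exists and satisfies $\int_{D_n^k}|\gamma|\le MN$.

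**Theorem 3.1.** *Suppose that Assumption 3.1 holds. Let $\lambda^0$ be a deterministic square integrable function. Put $\Delta_n=\max_j\|h(\widehat\lambda_j-\lambda_j^0)\|_2$ and $v=\prod_l\mathbf b_l$, and assume*

$$
\|\mathbf b\|\to0,\qquad Nv\to\infty,\qquad v^{-1}\,\tau\big(\tfrac12\min_lA_l\mathbf b_l;\ h(\lambda-\lambda^0)\big)\to0. \tag{3.4}
$$

*If $\Delta_n^2=o_p(v)$, then $\sup_{\omega\in\mathbb R^d}\mathbb P\{|\widetilde F_{n,\mathbf b}(\omega)-F_h(\omega)|>\varepsilon\}\to0$ for every $\varepsilon>0$. If $\mathbb E\Delta_n^4=o(v^2)$, then*

$$
\sup_{\omega\in\mathbb R^d}\mathbb E|\widetilde F_{n,\mathbf b}(\omega)-F_h(\omega)|^2\to0 .
$$

*When $\lambda^0=\lambda$, both statements also hold without the notch.*

*Proof.* See Appendix B.1. ∎

**Remark 3.1.** In the parametric setting of DYS25, $\lambda^0=\lambda(\cdot;\beta_0)$ and $\Delta_n\le C|\widehat\beta_n-\beta_0|$. If the model is correct, the last condition in (3.4) is void. We then recover their Theorem 4.1, uniformly in $\omega$ and with four moments of $\widehat\beta_n$ instead of more than four. If the model is wrong or absent, (3.4) still holds when the bandwidth decreases slowly enough. No smoothness, no relation among the side lengths, and no restriction on $\omega$ is needed.

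To obtain rates, we assume that the pseudo-spectrum is smooth.

**Assumption 3.2.** The entries of $F_h$ and their derivatives of order at most $p=\lceil s\rceil-1$ are bounded by $M$. The derivatives of order $p$ are Hölder continuous with exponent $s-p$ and constant $M$.

**Theorem 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold, and let*

$$
e_n(b,\omega)=(Nb^d)^{-1/2}+b^{-d}\,\tau_n\Big(\frac{b\vee\|\omega\|}{3}\Big)+\tau_n(b/M^4).
$$

*There is $C=C(d,m,s,M,K,\Psi)$ such that, for all $n$, $b\in(0,1]$ and $\omega\in\mathbb R^d$,*

$$
\|\widehat F_{n,b}(\omega)-F_h(\omega)\|_{\mathbb E}\le C\{b^s+e_n(b,\omega)\}.
$$

*Proof.* See Appendix B.2. ∎

The MSE bound of DYS25 contains a term $N^{-2/d}$, caused by the blur, which confines their Theorem 5.1 to $d\le4$. The correction $\widehat T^{-1}$ removes this term.

## 4 The bandwidth selection methods

### 4.1 Method I: the minimax MSE criterion

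The next assumption quantifies the smoothness of the intensity.

**Assumption 4.1.** For constants $\alpha,M'>0$, we have $\tau(R;h\lambda)\le M'R^{-2\alpha}$ for all $R>0$.

This is a Besov $B^\alpha_{2,\infty}$ condition on $h\lambda$, extended by zero to $\mathbb R^d$. It follows from Hölder or Sobolev smoothness of order $\alpha$. With $\alpha=1/2$, it covers bounded functions of bounded variation, so jumps are allowed. We also use the side length condition of DYS25:

$$
\sup_n\ \max_lA_l/\min_lA_l<\infty. \tag{SL}
$$

Let $\mathcal P$ be the class of locally stationary SOIRS processes satisfying Assumptions 3.1, 3.2 and 4.1 with given constants. Put $\bar A=N^{1/d}$ and $w=\|\omega\|\wedge1$, and define

$$
b_0=N^{-\frac1{2s+d}},\qquad b_1=\min\Big\{\bar A^{-\frac{2\alpha}{s+d+2\alpha}},\ (\bar Aw)^{-\frac{2\alpha}{s+d}}\Big\},\qquad b_{\rm opt}=b_0\vee b_1 .
$$

The second entry of the minimum is infinite when $w=0$. On bounded sets of frequencies, $b_{\rm opt}^{2s}$ has the order (1.1).

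**Theorem 4.1.** *Let $d,m\ge1$ and $s,\alpha>0$, and suppose that (SL) holds.*

*(i) There is $C<\infty$ such that, for all $n$ and $\omega\in\mathbb R^d$,*

$$
\sup_{\mathcal P}\mathbb E|\widehat F_{n,b_{\rm opt}}(\omega)-F_h(\omega)|^2\le C\,b_{\rm opt}^{2s}.
$$

*(ii) Suppose that $h\le M$ and $\tau(R;h)\le\frac14M'R^{-2\alpha}$ for all $R>0$. For every $\Omega\ge1$ there is $c>0$ such that, for all $n$, all $\|\omega\|\le\Omega$ and all $i,j$,*

$$
\inf_{\widehat\theta}\ \sup_{\mathcal P}\mathbb E|\widehat\theta-F_h^{(i,j)}(\omega)|^2\ge c\,b_{\rm opt}^{2s},
$$

*where the infimum is over all estimators based on the pattern in $D_n$.*

*Proof.* See Appendices B.3 and C.2. ∎

The condition on $h$ in (ii) says that the constant intensity one satisfies Assumption 4.1 with room to spare. Since $b_{\rm opt}$ is largest at $\omega=0$, comparing exponents gives the following thresholds.

**Corollary 4.1.** *Under the conditions of Theorem 4.1(ii),*

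$$
\inf_{\widehat F}\ \sup_{\mathcal P}\ \sup_{\omega\in\mathbb R^d}\mathbb E|\widehat F(\omega)-F_h(\omega)|^2\asymp N^{-\frac{2s}{2s+d}}+N^{-\frac{4\alpha s}{d(s+d+2\alpha)}}.
$$

*The rate $N^{-2s/(2s+d)}$ is attainable uniformly in $\omega$ if and only if $\alpha\ge d(s+d)/(4s)$. At a fixed $\omega\ne0$, it is attainable if and only if $\alpha\ge d(s+d)/(4s+2d)$.*

For $d=s=2$, the minimax MSE has the following orders.

| Smoothness of $h\lambda$ | Origin, or worst frequency | Fixed $\omega\ne0$ |
|---|---|---|
| $\alpha=1/2$ | $N^{-2/5}$ | $N^{-1/2}$ |
| $\alpha=2/3$ | $N^{-1/2}$ | $N^{-2/3}$ |
| $\alpha\ge1$ | $N^{-2/3}$ | $N^{-2/3}$ |

**Remark 4.1.** Under misspecification, DYS25 obtain the rate $N^{-4/(d+4)}$ for $d\le2$, away from the origin. Their smoothness condition implies Assumption 4.1 with $\alpha=2$. Under it, Theorem 4.1 gives the same rate at all frequencies for $d\le3$, and away from the origin for $d\le5$.

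**Remark 4.2.** For a stationary process and an infinitely differentiable taper, Assumption 4.1 holds for every $\alpha$. Hence (3.3) attains the rate in the lower bound of Mastrilli (2025) at each frequency for all $s>0$, including $s>2$.

### 4.2 Method II: clipped increments

The bandwidth $b_{\rm opt}$ depends on $\alpha$, which is seldom known. However, halving $b$ changes the smoothing bias by only $O(b^s)$. A larger change in the estimate is due to noise or to the intensity, and can be cut off. Let $q_n=\lfloor\log_2(1/b_0)\rfloor$ and define, entry by entry,

$$
\check F_n(\omega)=\widehat F_{n,1}(\omega)+\sum_{l=1}^{q_n}\Big[\widehat F_{n,2^{-l}}(\omega)-\widehat F_{n,2^{-l+1}}(\omega)\Big]_{\kappa2^{-ls}}. \tag{4.1}
$$

**Theorem 4.2.** *There is $\kappa_0=\kappa_0(d,s,M,K,\Psi)$ with the following property. For each fixed $\kappa\ge\kappa_0$, under Assumptions 3.1 and 3.2, and for all $n$ and $\omega$,*

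$$
\|\check F_n(\omega)-F_h(\omega)\|_{\mathbb E}\le C\min_{0\le q\le q_n}\Big\{2^{-qs}+\sum_{l=0}^qe_n(2^{-l},\omega)\Big\}, \tag{4.2}
$$

*where $C=C(d,m,s,M,K,\Psi,\kappa)$. In particular:*

*(i) With no further condition on $\lambda$, $\sup_{\omega}\mathbb E|\check F_n(\omega)-F_h(\omega)|^2\to0$.*

*(ii) Under (SL), $\check F_n$ satisfies the bound of Theorem 4.1(i) for every $\alpha$ and $M'$.*

*Proof.* See Appendix B.4. ∎

The bandwidth in Theorem 3.1 relies on a bound for the roughness of the intensity, while Method II relies on a bound for the smoothness of $F_h$. The last theorem shows that one cannot do without both.

**Theorem 4.3.** *Let $m=1$ and $\omega\in\mathbb R^d$, and let $\widehat\theta_n$ be any sequence of estimators. There is a locally stationary SOIRS process for which $\widehat\theta_n$ does not converge in probability to $F_h(\omega)$. It can be chosen with $\lambda$ continuous, $1<\lambda<2$, $\mathcal F\ell$ infinitely differentiable with compact support, and cumulant intensities of orders three and four equal to zero.*

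*Proof.* See Appendix C.3. ∎

## 5 Concluding remarks

We have shown that the pseudo-spectrum can be estimated at every frequency without an intensity model. The cost is the second term of (1.1). It is largest at the origin and does not affect the rate above the thresholds of Corollary 4.1.

Our lower bounds cover bounded sets of frequencies, and the constants, including $\kappa_0$, have not been optimized. Finite sample performance remains to be studied. The estimators (3.3) and (4.1) need not be positive semidefinite, but projecting them onto that cone does not increase the Frobenius error.

## Appendix A. Moments of the periodogram

*Proof of Proposition 2.1.* The first identity holds because $\mathbb EJ_j=0$. Let $g_j(x)=(h\lambda_j)(x\oslash A)$. By Plancherel's theorem,

$$
G(r):=N^{-1}\int g_i(y+r)g_j(y)\,dy=\int\Phi_{ij}(\eta)e^{ir^\top\eta}d\eta .
$$

Taking $r=0$ gives $\int\Phi_{ij}=H_{ij}$. By Campbell's formula and Fubini's theorem,

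$$
(2\pi)^dS_{ij}(\xi)-\delta_{ij}\int h^2\lambda_i=\int G(r)\ell_{ij}(r)e^{-ir^\top\xi}dr=(\Phi_{ij}*\mathcal F\ell_{ij})(\xi).
$$

Comparison with (2.1) gives the second identity. ∎

Assumption 3.1 implies

$$
H_{ij}\ge M^{-2},\qquad\|\Phi_{ij}\|_1\le M^2. \tag{A.1}
$$

**Lemma A.1.** *Under Assumption 3.1, there is $C=C(d,M)$ such that every bounded, compactly supported $W$ satisfies*

$$
\Big\|\int W(J_i\overline{J_j}-S_{ij})\Big\|_{\mathbb E}\le CN^{-1/2}(\|W\|_1+\|W\|_2), \tag{A.2}
$$

$$
\Big\|\int W(\mathcal I_{ij}-\mathbb E\mathcal I_{ij})\Big\|_{\mathbb E}\le CN^{-1/2}(\|W\|_1+\|W\|_2+\|W\mu_i\|_2+\|W\mu_j\|_2). \tag{A.3}
$$

*Proof.* Let $\zeta_j$ be the centered counting measure of $X_j$, and let $\mathcal C_{ij}$ be the covariance measure of $\zeta_i$ and $\zeta_j$, including its diagonal part. Both marginals of $|\mathcal C_{ij}|$ are at most $M+M^3$ times Lebesgue measure. In particular,

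$$
\Big\|\int f\,d\zeta_j\Big\|_{\mathbb E}\le C\|f\|_2. \tag{A.4}
$$

The fourth joint cumulant measure $\mathcal C_{ijij}$ is a finite sum of factorial cumulant measures of orders one to four, placed on the corresponding diagonals. Its total variation on $D_n^4$ is therefore at most $CN$.

We have $\int WJ_i\overline{J_j}=c_n^2\iint f\,d\zeta_i\,d\zeta_j$, where $f(x,y)=h(x\oslash A)h(y\oslash A)\mathcal FW(x-y)$. This function satisfies $\|f\|_\infty\le C\|W\|_1$ and $\|f\|_2^2\le CN\|W\|_2^2$. The variance of the double integral is the integral of $f(x,y)\overline{f(x',y')}$ against

$$
\mathcal C_{ii}(dx,dx')\mathcal C_{jj}(dy,dy')+\mathcal C_{ij}(dx,dy')\mathcal C_{ji}(dy,dx')+\mathcal C_{ijij}(dx,dy,dx',dy').
$$

By $2|f(x,y)f(x',y')|\le|f(x,y)|^2+|f(x',y')|^2$ and the marginal bounds, the first two terms contribute at most $C\|f\|_2^2$. The third contributes at most $CN\|f\|_\infty^2$. Multiplying by $c_n^4$ proves (A.2).

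Next, $\mathcal I_{ij}-\mathbb E\mathcal I_{ij}=(J_i\overline{J_j}-S_{ij})+J_i\overline{\mu_j}+\mu_i\overline{J_j}$, and

$$
\int WJ_i\overline{\mu_j}=c_n\int h(x\oslash A)\,\mathcal F(W\overline{\mu_j})(x)\,\zeta_i(dx).
$$

By (A.4) and Plancherel's theorem, this has norm at most $CN^{-1/2}\|W\mu_j\|_2$. Interchanging $i$ and $j$ bounds the remaining term. ∎

## Appendix B. Proofs of the upper bounds

### B.1 Proof of Theorem 3.1

According to the sign of $\omega_1$, $K_\omega$ equals $K$ on $\{x_1\ge1/2\}$ or on $\{x_1\le-1/2\}$. Hence $\int K_\omega$ is bounded below, and $\widetilde F_{n,\mathbf b}(\omega)=\int W\widehat I$ for a probability density $W\le C/v$. This density vanishes unless $\|\xi-\omega\|\le\|\mathbf b\|$ and $\|\xi\oslash\mathbf b\|\ge1/2$.

Since $\ell_{ij}\in L_1$, $F_h$ is bounded and uniformly continuous. Let $\varrho$ be its modulus of continuity. Proposition 2.1, (2.2) and (A.1) give, for every $t>0$,

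$$
\sup_\xi|S_{ij}(\xi)-F_h^{(i,j)}(\xi)|\le C\{\varrho(t)+\tau_n(t)\}.
$$

Together with (A.2), this yields

$$
\sup_\omega\Big\|\int WJJ^*-F_h(\omega)\Big\|_{\mathbb E}\le C\{(Nv)^{-1/2}+\varrho(\|\mathbf b\|)+\varrho(t)+\tau_n(t)\}.
$$

Letting $n\to\infty$ and then $t\to0$ shows that the left side tends to zero. In particular, $V=\sum_j\int W|J_j|^2$ satisfies $\sup_\omega\mathbb EV^2=O(1)$.

Split $\lambda-\widehat\lambda=(\lambda-\lambda^0)+(\lambda^0-\widehat\lambda)$. Where $W\neq0$, we have $\|A\odot\xi\|\ge\frac12\min_lA_l\mathbf b_l$. Plancherel's theorem therefore gives

$$
\sum_j\int W|\widehat J_j-J_j|^2\le B_n:=Cv^{-1}\big\{\tau\big(\tfrac12\min_lA_l\mathbf b_l;h(\lambda-\lambda^0)\big)+\Delta_n^2\big\},
$$

and $B_n$ does not depend on $\omega$. By the Cauchy–Schwarz inequality,

$$
\Big|\int W(\widehat I-JJ^*)\Big|\le C\{B_n+(B_nV)^{1/2}\}.
$$

The two hypotheses on $\Delta_n$ give $B_n=o_p(1)$ and $\mathbb EB_n^2\to0$, respectively, and the two conclusions follow. The notch was used only for the term containing $\lambda-\lambda^0$. ∎

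### B.2 Proof of Theorem 3.2

Fix $(i,j)$, drop these indices, and write $F=F_h^{(i,j)}$. We prove the stronger statement that

$$
|\widehat F_{n,b}(\omega)-F(\omega)|\le C_0b^s+E_b,\qquad\|E_b\|_{\mathbb E}\le C\,e_n(b,\omega), \tag{B.1}
$$

for a random variable $E_b\ge0$. All constants depend only on $d,s,M,K,\Psi$.

For a polynomial, let $|\cdot|$ be the sum of the moduli of its coefficients. Let $P$ be the Taylor polynomial of degree $p$ of $x\mapsto F(\omega+bx)$ at zero. Then

$$
|P|\le C,\qquad\sup_{\|x\|\le3}|F(\omega+bx)-P(x)|\le Cb^s. \tag{B.2}
$$

Put $\tau_*=\tau_n(b/M^4)$, $\nu_k=\int W_k\Phi$, $t_k=[\nu_k/H]_1$ and $T=\mathrm{Id}+\sum_{1\le|k|\le p}t_k\partial^k$.

*Step 1: the blur.* Since $\Psi(\xi/b)=1$ for $\|\xi\|\le b$, (2.2) gives $|\nu_0-H|\le C\tau_*$. For $|k|\ge1$, we have $|W_k|\le M^{-4}$ on $\|\xi\|\le b/M^4$. By (A.1),

$$
|\nu_k|\le M^{-2}+C\tau_*\le H+C\tau_*,
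$$

so $|t_k-\nu_k/H|\le C\tau_*$. Proposition 2.1, (2.2) and (B.2) now give, uniformly in $\|x\|\le1$,

$$
\begin{aligned}
S(\omega+bx)&=H^{-1}\int P(x-\xi/b)\Psi(\xi/b)\Phi(\xi)\,d\xi+O(b^s+\tau_*)\\
&=\sum_{|k|\le p}\frac{\nu_k}{H}\,\partial^kP(x)+O(b^s+\tau_*)\\
&=TP(x)+O(b^s+\tau_*).
\end{aligned} \tag{B.3}
$$

*Step 2: the polynomial fit.* Let $\Pi$ be the least squares projection, with weight $K_\omega$, onto polynomials of degree at most $p$. As in Appendix B.1, $K_\omega=K$ on one of two fixed slabs. The Gram matrix of the monomials thus has a uniformly bounded inverse.

It follows that each coefficient of $\Pi[f(\omega+b\,\cdot)]$ has the form $\int Wf$, where $|W|\le Cb^{-d}$ and $W$ vanishes unless $\|\xi-\omega\|\le b$ and $\|\xi\|\ge b/2$. On this set,

$$
\|\xi\|\ge\max\{b/2,\ \|\omega\|-b\}\ge\rho:=(b\vee\|\omega\|)/3 .
$$

Since $\mathcal I-S=(\mathcal I-\mathbb E\mathcal I)+\Phi$, (A.3) and (2.2) give

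$$
\Big\|\int W(\mathcal I-S)\Big\|_{\mathbb E}\le C\big\{(Nb^d)^{-1/2}+(Nb^d)^{-1/2}(b^{-d}\tau_n(\rho))^{1/2}+b^{-d}\tau_n(\rho)\big\}.
$$

If $Nb^d\ge1$, the right side is at most $Ce_n(b,\omega)$ by the arithmetic–geometric mean inequality. If $Nb^d<1$, we use $|\mu_j|\le CN^{1/2}$ to get $\|W\mu_j\|_2\le CN^{1/2}b^{-d/2}$ and $\|W\mu_j\|_2\le Cb^{-d}\tau_n(\rho)^{1/2}$. We avoid relying on these weaker estimates by adopting the convention

$$
\widehat F_{n,b}=0\quad\text{when }Nb^d<1,
$$

under which (B.1) is immediate because $e_n\ge1$. Theorem 3.2 is to be read with this convention. It affects none of the bandwidths in Section 4, since $Nb_0^d\ge1$. From now on, $Nb^d\ge1$.

Because $\Pi$ reproduces $TP$,

$$
\widehat P-TP=\Pi[(\mathcal I-S)(\omega+b\,\cdot)]+\Pi[S(\omega+b\,\cdot)-TP].
$$

With (B.3), we obtain

$$
|\widehat P-TP|\le Cb^s+E',\qquad\|E'\|_{\mathbb E}\le Ce_n(b,\omega). \tag{B.4}
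$$

*Step 3: the moments of the peak.* We have

$$
\widehat\nu_k-\nu_k=\int W_k(\mathcal I-\mathbb E\mathcal I)+\int W_kS.
$$

By (A.3) and (A.1), the first term has norm at most $CN^{-1/2}$. By Proposition 2.1 and (A.1), $S$ satisfies the bounds of Assumption 3.2 with constant $M^5$. By (3.2), $W_k$ integrates every polynomial of degree at most $p$ to zero. A Taylor expansion of $S$ at the origin therefore bounds the second term by $Cb^{d+s}$.

We also have

$$
|\widehat t_k-t_k|\le C(|\widehat\nu_k-\nu_k|+|\widehat\nu_0-H|).
$$

If $|\widehat\nu_0-H|>H/2$, this holds because the left side is at most 2. Otherwise it follows from $|\widehat\nu_0|\ge H/2$, $|\nu_k|\le C$, and the fact that $[\cdot]_1$ is 1-Lipschitz. Consequently,

$$
\sum_{1\le|k|\le p}|\widehat t_k-t_k|\le Cb^s+E'',\qquad\|E''\|_{\mathbb E}\le C(N^{-1/2}+\tau_*). \tag{B.5}
$$

*Step 4: conclusion.* Since $|\widehat t_k|\le1$, the operator norm of $\widehat T^{-1}$ is bounded by a deterministic constant. Moreover,

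$$
\widehat T^{-1}\widehat P-P=\widehat T^{-1}\{(\widehat P-TP)+(T-\widehat T)P\}.
$$

Evaluating at zero and using (B.2), (B.4) and (B.5) proves (B.1). Summing over the entries proves the theorem. ∎

### B.3 Proof of Theorem 4.1(i)

Assumption 4.1 and (SL) give $\tau_n(t)\le C(\bar At)^{-2\alpha}$. The bandwidths $b_0,b_1\le1$ solve

$$
(\bar Ab_0)^{-d/2}=b_0^s,\qquad b_1^{-d}\{\bar A(b_1\vee w)\}^{-2\alpha}=b_1^s. \tag{B.6}
$$

Let $u(b)=(\bar Ab)^{-d/2}+b^{-d}\{\bar A(b\vee w)\}^{-2\alpha}$, and take $b\in[b_{\rm opt},1]$, so that $\bar Ab\ge1$.

The first two terms of $e_n(b,\omega)$ are at most $Cu(b)$, and the third is at most $C(\bar Ab)^{-2\alpha}$. If $\alpha\ge d/4$, then $(\bar Ab)^{-2\alpha}\le(\bar Ab)^{-d/2}\le u(b)$. If $\alpha<d/4$, then $(\bar Ab)^{-2\alpha}\le b^{-d}\bar A^{-2\alpha}\le u(b)$.

The function $b^{d/2}u(b)$ is non-increasing, and $u(b_{\rm opt})\le2b_{\rm opt}^s$ by (B.6). Therefore

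$$
e_n(b,\omega)\le C\,b_{\rm opt}^s\,(b_{\rm opt}/b)^{d/2},\qquad b_{\rm opt}\le b\le1. \tag{B.7}
$$

Now apply Theorem 3.2 with $b=b_{\rm opt}$. ∎

### B.4 Proof of Theorem 4.2

Take $\kappa_0=(1+2^s)C_0$, with $C_0$ from (B.1). Fix an entry, and let $Y_l=\widehat F_{n,2^{-l}}(\omega)-\widehat F_{n,2^{-l+1}}(\omega)$. By (B.1), $|Y_l|\le\kappa2^{-ls}+E_{2^{-l}}+E_{2^{-l+1}}$, so

$$
\big|[Y_l]_{\kappa2^{-ls}}-Y_l\big|\le E_{2^{-l}}+E_{2^{-l+1}}.
$$

We use this for $l\le q$, and bound the clipped increment by $\kappa2^{-ls}$ for $l>q$. Telescoping gives

$$
|\check F_n(\omega)-\widehat F_{n,2^{-q}}(\omega)|\le2\sum_{l=0}^qE_{2^{-l}}+C2^{-qs}.
$$

Another application of (B.1) proves (4.2).

For fixed $l$, we have $\sup_\omega e_n(2^{-l},\omega)=e_n(2^{-l},0)\to0$. Letting $n\to\infty$ and then $q\to\infty$ proves (i). For (ii), take the largest $q$ with $2^{-q}\ge b_{\rm opt}$. Then $q\le q_n$ and $2^{-q}<2b_{\rm opt}$. By (B.7), the sum in (4.2) is dominated by a geometric series with total at most $Cb_{\rm opt}^s$. ∎

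## Appendix C. Proofs of the lower bounds

### C.1 A bounded field with Gaussian moments up to order four

Let $\varphi$ be a real even Schwartz function such that $\mathcal F\varphi$ is supported in $[-1,1]^d$ and $\mathcal F\varphi(0)=1$. Let $\epsilon_{k,1},\epsilon_{k,2}$, $k\in\mathbb Z^d$, be independent variables taking the values $-\sqrt3,0,\sqrt3$ with probabilities $1/6,2/3,1/6$. They have mean zero, variance one, and third and fourth cumulants zero. For $a>0$ and $b\in(0,1]$, let

$$
Z(x)=a\sum_{k\in\mathbb Z^d}\varphi(bx-k)\{\epsilon_{k,1}\cos(\omega^\top x)+\epsilon_{k,2}\sin(\omega^\top x)\}. \tag{C.1}
$$

**Lemma C.1.** *The field $Z$ is continuous and centered. Both $Z$ and its partial sums are bounded by $C_\varphi a$, and its joint cumulants of orders three and four vanish. Its covariance is $\ell(x-y)$, where*

$$
\ell(r)=a^2(\varphi*\varphi)(br)\cos(\omega^\top r),\qquad
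\mathcal F\ell(\xi)=\frac{a^2}{2b^d}\sum_\pm\Big\{\mathcal F\varphi\Big(\frac{\xi\pm\omega}b\Big)\Big\}^2. \tag{C.2}
$$

*In particular, $\mathcal F\ell(\omega)\ge a^2/(2b^d)$.*

*Proof.* The series $\sum_k|\varphi(x-k)|$ is bounded and converges locally uniformly, which gives continuity and boundedness. The claim on cumulants follows from multilinearity and bounded convergence.

The Fourier transform of $t\mapsto\varphi(x-t)\varphi(y-t)$ is supported in $[-2,2]^d$, which contains no nonzero point of $2\pi\mathbb Z^d$. Poisson summation gives $\sum_k\varphi(x-k)\varphi(y-k)=(\varphi*\varphi)(x-y)$, and (C.2) follows. ∎

Below we use the standard fact that the factorial cumulant intensities of a Cox process are the joint cumulants of its driving field.

### C.2 Proof of Theorem 4.1(ii)

Fix $n$, $\omega$ and an estimator $\widehat\theta$, and let $r^2$ be its maximal MSE over $\mathcal P$. Take $b\in\{b_0,b_1\}$ and $a^2=\delta b^{s+d}$. The constant $\delta>0$ is small and does not depend on $n$ or $\omega$.

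Let $\mathbb P_1$ be the law under which, given $Z$, the $m$ components are independent Poisson processes with intensity $1+Z$. For small $\delta$ we have $|Z|\le1/2$. This process has $\lambda_j\equiv1$ and $\ell_{ij}=\ell$.

By (C.2), $\|\ell\|_1\le C\delta$. The derivatives of $\mathcal F\ell$ up to order $p$, and the Hölder constants in Assumption 3.2, are also at most $C\delta$. Thus the process belongs to $\mathcal P$ for small $\delta$. Its pseudo-spectrum has $(i,j)$ entry $\theta_1$ at $\omega$, where

$$
\theta_1-\theta_0\ge\tfrac12(2\pi)^{-d}\delta b^s,\qquad\theta_0:=(2\pi)^{-d}\delta_{ij}. \tag{C.3}
$$

We show that $\theta_1-\theta_0\le3r$ for both choices of $b$, which proves the assertion.

*The case $b=b_0$.* Let $\mathbb P_0$ be the law of $m$ independent unit rate Poisson processes. It belongs to $\mathcal P$ and has target $\theta_0$. Given $Z$, the likelihood ratio with respect to $\mathbb P_0$ is $\exp(-m\int_{D_n}Z)\prod_x\{1+Z(x)\}$, where the product runs over all points. With $Z'$ an independent copy of $Z$, the Poisson generating functional gives

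$$
\mathbb E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2=\mathbb E\exp\Big(m\int_{D_n}ZZ'\Big). \tag{C.4}
$$

Write (C.1) as $\sum_\iota\epsilon_\iota\psi_\iota$. Let $G$ be the Gram matrix in $L_2(D_n)$ of any finite subfamily of the $\psi_\iota$. Then

$$
\operatorname{tr}G^2\le\sum_{\iota,\iota'}\Big(\int_{D_n}\psi_\iota\psi_{\iota'}\Big)^2=\iint_{D_n^2}\ell(x-y)^2dx\,dy\le CNa^4b^{-d}=C\delta^2 .
$$

Hoeffding's lemma gives $\mathbb Ee^{t\epsilon_\iota}\le e^{3t^2/2}$. We apply it conditionally, first to one coefficient vector and then to the other. With $g,g'$ independent standard Gaussian vectors and $\delta$ small,

$$
\mathbb Ee^{m\epsilon^\top G\epsilon'}\le\mathbb Ee^{3mg^\top Gg'}=\det(I-9m^2G^2)^{-1/2}\le(1-9m^2\operatorname{tr}G^2)^{-1/2}\le2 .
$$

By bounded convergence, (C.4) is at most 2. The Cauchy–Schwarz inequality gives

$$
\theta_1-\theta_0\le\mathbb E_1|\widehat\theta-\theta_1|+\mathbb E_1|\widehat\theta-\theta_0|\le(1+\sqrt2)\,r.
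$$

*The case $b=b_1$.* Put $z(u)=Z(A\odot u)$ for $u\in\mathbb R^d$. Given $Z$, the data are the $n$th member of a sequence of Poisson processes with $\lambda_j=1+z$ and $\ell_{ij}=0$. We claim that this sequence belongs to $\mathcal P$ for every realization of $Z$. Only Assumption 4.1 needs to be checked.

The partial sums of $z$ have Fourier transforms supported in $\|\eta\|\le R_0$, where

$$
R_0=\|A\|(\|\omega\|+b)\le C\bar A(b\vee w).
$$

Here we used (SL) and $\|\omega\|\le\Omega w$. By (B.6), $a^2\le C\delta R_0^{-2\alpha}$. For $R\le2R_0$, it follows that

$$
\tau(R;hz)\le\|hz\|_2^2\le Ca^2\le C\delta R^{-2\alpha}.
$$

For $R>2R_0$, write $h=h_1+h_2$, where $\mathcal Fh_1$ is the restriction of $\mathcal Fh$ to $\|\eta\|<R/2$. The Fourier transform of $h_1z$ vanishes on $\|\eta\|\ge R$. This holds for the partial sums by the convolution theorem, and it passes to the limit in $L_2$. Hence

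$$
\tau(R;hz)\le\|h_2z\|_2^2\le Ca^2\,\tau(R/2;h)\le C\delta R^{-2\alpha}.
$$

For small $\delta$, we obtain $\tau(R;h(1+z))\le2\tau(R;h)+2\tau(R;hz)\le M'R^{-2\alpha}$, which proves the claim.

The target of this Poisson sequence is $\theta_Z=\theta_0(1+\int h^2z)$, and $\mathbb E\theta_Z=\theta_0$. By the claim, $\mathbb E(|\widehat\theta-\theta_Z|^2\mid Z)\le r^2$. The marginal law of the data is $\mathbb P_1$, so also $\mathbb E|\widehat\theta-\theta_1|^2\le r^2$. Therefore $\theta_1-\theta_0=\mathbb E(\theta_1-\theta_Z)\le2r$. ∎

### C.3 Proof of Theorem 4.3

Suppose that $\widehat\theta_n$ is consistent for every process of the stated kind. The set $\mathcal U=\{\lambda\in C(U):1<\lambda<2\}$ is open in a Banach space, so it is a Baire space. Let $\mathbb P_{n,\lambda}$ be the Poisson law on $D_n$ with intensity $\lambda(x\oslash A)$. Its target is $\theta(\lambda)=(2\pi)^{-d}\int h^2\lambda$. With $\varepsilon=(2\pi)^{-d}/8$, define

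$$
\mathcal U_k=\big\{\lambda\in\mathcal U:\ \mathbb P_{n,\lambda}(|\widehat\theta_n-\theta(\lambda)|>\varepsilon)\le1/4\ \text{ for all }n\ge k\big\}.
$$

The map $\lambda\mapsto\mathbb P_{n,\lambda}$ is continuous in total variation, and $\theta$ is continuous. By Fatou's lemma, each $\mathcal U_k$ is closed in $\mathcal U$. By consistency, these sets cover $\mathcal U$. Hence some $\mathcal U_k$ contains an open ball of $C(U)$, with center $\lambda^*$ and radius $\eta\le1/8$.

Take the field (C.1) with $a^2=b^d$, where $b$ is fixed and so small that $2C_\varphi a<\eta$. Consider the Cox processes driven by $\lambda^*(x\oslash A)\{1+Z(x)\}$. By Lemma C.1, they form a locally stationary SOIRS process of the stated kind, and

$$
F_h(\omega)-\theta(\lambda^*)=(2\pi)^{-d}\,\mathcal F\ell(\omega)\int h^2(\lambda^*)^2\ge4\varepsilon .
$$

Given $Z$, the $n$th pattern has law $\mathbb P_{n,\lambda}$ with $\lambda(u)=\lambda^*(u)\{1+Z(A\odot u)\}$. This function lies in the ball, and $|\theta(\lambda)-\theta(\lambda^*)|\le\varepsilon$. For every $n\ge k$, we therefore have $|\widehat\theta_n-\theta(\lambda^*)|\le2\varepsilon$ with probability at least $3/4$. On this event $|\widehat\theta_n-F_h(\omega)|\ge2\varepsilon$, which contradicts consistency. ∎
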